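# Polyhedral Invariants Are Complete for Bounded Convergent Hybrid Programs with Inexact Guards

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abstract interpretation with an infinitesimal time step $\mathtt{dt}$ is sound for hybrid systems, but it comes with no guarantee of precision. The general completeness theorems for unbounded-time safety perturb the dynamics, which destroys conservation laws. We prove a completeness theorem in which the dynamics is exact and only the guards carry an error.

Our programs are bounded, have rational coefficients, and express flows as Euler self-loops. We call a program *convergent* if its increments are governed by a finite set of matrices whose infinite right products converge. This allows constant slopes, resets, nonlinear diffusion and dry friction, and it does not require asymptotic stability. For every such program and every $\varepsilon>0$ we compute a finite union of rational polytopes that is an inductive invariant for every infinitesimal $\mathtt{dt}$. It lies within $\varepsilon$ of the states reachable when the guards are enlarged by $\varepsilon$.

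For affine programs whose linear parts preserve a common ellipsoid we obtain an exact, decidable criterion. Such invariants exist for all bounded programs over a given set of jump matrices if and only if no product of those matrices contains an irrational rotation.

## 1 Introduction

A *hybrid system* alternates between continuous flows and discrete jumps. Proving it safe for all time usually means finding an *inductive invariant*. The basic question about a method that searches for invariants is whether it will find one when the system is safe.

Suenaga and Hasuo [22] model a flow as a loop that advances by an *infinitesimal* step $\mathtt{dt}$. Kido, Chaudhuri and Hasuo [13] showed that abstract interpretation with convex polyhedra is sound for such programs. They verified two benchmarks and found the analysis too imprecise on others, especially nonlinear ones. They suggested partitioning and ellipsoids as remedies. Their work leaves open how much polyhedra can prove in principle.

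Some tolerance is needed, because safety is undecidable already for hybrid automata with constant slopes [11]. The established approach adds a small disturbance to the dynamics and proves the properties that survive it. Over unbounded time this is a strong demand.

**Example 1.1.** Start at $(x,y)=(1,0)$ and repeat
$$(x,y):=(x,y)+\mathtt{dt}\cdot(y-x,\;x-y).$$
The sum $x+y$ is conserved, and $x\le 2$ holds with a wide margin. If any real $\sigma>0$ is added to both derivatives, the sum grows without bound and the property fails.

The same happens in closed systems of tanks, heat reservoirs or queues. We therefore allow an error only in the *guards*, which model sensors, and keep the physics exact.

**Our Contribution.** We prove two main theorems. Both concern bounded programs with rational coefficients, in the rule form of Def. 3.1.

- *Completeness* (Thm. 4.7). For every convergent program and every $\varepsilon>0$, one can compute an inductive finite union of polytopes that lies within $\varepsilon$ of the states reachable with guard error $\varepsilon$. Flows may be nonlinear or discontinuous, and guards are arbitrary bounded semialgebraic sets. For a fixed program, the number of polytopes is polynomial in $1/\varepsilon$.
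- *A dichotomy* (Thm. 5.2). For affine programs whose linear parts preserve a common ellipsoid, irrational rotation is the only obstruction to this completeness, and its presence is decidable.

In the complete cases, every semialgebraic safety property that holds with a margin under some guard error has a polyhedral proof, and the proof can be found automatically. For convergent programs with no guards and a bounded reachable set, that set is itself computable to any precision (Cor. 4.9). For locally Lipschitz flows, Thm. 4.7 carries over to the usual semantics by differential equations (Cor. 4.10).

**Related Work.** Fränzle [8], Asarin and Bouajjani [3], and Ratschan [20] obtain termination or decidability for systems that tolerate disturbed dynamics. They allow more general dynamics than we do, but their robustness hypothesis excludes Example 1.1.

Guard enlargement is well understood for timed automata [19, 5]. Sampled and delayed sensing gives decidability for rectangular automata [2]. The finite symbolic models of [9] assume incremental asymptotic stability, which rules out conserved quantities.

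Abou El Wafa and Platzer [1] prove completeness for robust reachability with exact semantics, in a fragment that excludes loops in safety properties. Imada et al. [12] give a sound temporal logic for programs with $\mathtt{dt}$, and conditions under which traces do not depend on the infinitesimal. For general linear programs, the existence of polyhedral or semilinear invariants is undecidable [18, 7].

Our proofs use several earlier ideas.

- Evaluating a vector field at a rounded state comes from quantized-state simulation [14]. Carrying the remainder forward is the familiar device of error diffusion.
- The convex body of Lem. 4.4 plays the role of the set used by Dupuis and Ishii for the Skorokhod problem [6]; see also [15].
- We rely on the theory of convergent matrix products [4, 23]. Invariant polytopes for matrices with dominant products are constructed in [10].
- Lem. A.3 follows the rank arguments used for matrix semigroups [17] and for Euclidean contractions [16].

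**Organization.** §2 explains the method on an example, and §3 fixes the definitions. §4 gives the abstract domain and the completeness theorem. §5 treats ellipsoids. The proofs are in Appendices A and B.

## 2 Leading Example: Verification of a Closed Water Circuit

Three tanks have levels $x=(x_1,x_2,x_3)$, initially $(5,5,5)$. A pipe with level difference $s$ carries the flow $\varphi(s)=s+s^3$. The controller starts in mode *pump* and follows these rules.

| Mode | Guard | Action |
|---|---|---|
| pump | $x_3>3$ | $x:=x+\mathtt{dt}\cdot(1-\varphi(x_1-x_2),\ \varphi(x_1-x_2),\ -1)$ |
| pump | $x_3\le3$ | go to refill |
| refill | $x_3<4$ | $x:=x+\mathtt{dt}\cdot(0,\ -\varphi(x_2-x_3),\ \varphi(x_2-x_3))$ |
| refill | $x_3\ge4$ | go to pump |

Every guard also requires $x\in[0,20]^3$. The goal is to show that no level exceeds $10$.

### 2.1 Analysis with Disturbed Dynamics

Suppose an analyzer absorbs its approximation error into a disturbance of the derivatives. It must then admit runs in which the total amount of water grows at a small constant rate. These runs eventually exceed the bound, however small the error is.

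Sensor error is harmless. If the guards are enlarged by $0.05$, the total stays at $15$ and no level falls below $2.9$. Hence no level exceeds $9.2$.

### 2.2 Analysis with Exact Dynamics

We follow a reference point $p$ whose velocity is the exact vector field, evaluated at a grid point near $p$. This conserves the total. What has to be shown is that the rounding errors also fail to accumulate in every other direction, however the modes alternate.

Let $M_{12}$ be the matrix that replaces $x_1,x_2$ by their mean, and define $M_{23}$ likewise. Consider the linear forms
$$\nu_0=(1,1,1),\qquad \nu_1=(1,1,-2),\qquad \nu_2=(-2,1,1).$$
The matrix $M_{12}$ fixes $\nu_0$ and $\nu_1$ and sends $\nu_2$ to $-\nu_1/2$. The matrix $M_{23}$ fixes $\nu_0$ and $\nu_2$ and sends $\nu_1$ to $-\nu_2/2$.

So in each mode, every form is either unaffected by the rounding or contracted enough to absorb it. The true state therefore stays forever in a small polytope around $p$ with facet normals $\pm\nu_i$. Since $p$ has only finitely many velocities, all rational, its motion can be tracked on a finite lattice. In §4 we show that suitable forms exist for every convergent program.

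## 3 Preliminaries

We write $|x|$ for the maximum norm and $\mathrm{Id}$ for the identity matrix. The sets of convex and of nonnegative combinations are denoted by $\operatorname{conv}$ and $\operatorname{cone}$. Polytopes are convex and compact.

### 3.1 Hybrid Programs

A map $\mathbb R^n\to\mathbb R^n$ is *piecewise polynomial* if it is computed by loop-free code from rational constants, $+$, $-$, $\times$ and conditionals. Such a map is bounded on bounded sets and sends $\mathbb Q^n$ to $\mathbb Q^n$.

**Definition 3.1 (hybrid program).** A *hybrid program* $P$ has a finite set $Q$ of modes, an initial state $(q_0,x_0)\in Q\times\mathbb Q^n$, and finitely many rules of two kinds.

- A *flow rule* $(q,G,v)$ allows the step $(q,x)\to(q,\,x+\mathtt{dt}\cdot v(x))$ when $x$ satisfies $G$.
- A *jump rule* $(q,G,f,q')$ allows the step $(q,x)\to(q',f(x))$ when $x$ satisfies $G$.

The maps $v$ and $f$ are piecewise polynomial. A guard $G$ is a first-order formula of real arithmetic in $x$ and $\mathtt{dt}$, with rational coefficients. The choice among enabled rules is nondeterministic.

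Replacing $\mathtt{dt}$ by a real $h>0$ gives sets $G[h]$ and an ordinary transition system $P[h]$. The program is *bounded* if there is $L\in\mathbb N$ with $G[h]\subseteq[-L,L]^n$ for all guards and all $h\in(0,1]$.

For a positive infinitesimal $\mathtt{dt}$, the set $\mathrm{Reach}(P)$ is the value at $\mathtt{dt}$ of the $*$-transform of $h\mapsto\mathrm{Reach}(P[h])$. It includes the ends of runs of infinite duration. We need one fact from nonstandard analysis: by the transfer principle, a statement about $P[h]$ that holds for all sufficiently small real $h>0$ holds, in $*$-transformed form, for every positive infinitesimal.

The *relaxation* $P^\varepsilon$ replaces every $G[h]$ by $G[h]+[-\varepsilon,\varepsilon]^n$. It leaves $v$, $f$ and the initial state unchanged. Two states are *within $\varepsilon$* if they have the same mode and $|x-x'|\le\varepsilon$.

**Definition 3.2 (tight invariant).** An *$\varepsilon$-tight invariant* of $P$ is a finite union $\mathcal I$ of sets $\{q\}\times(\text{rational polytope})$ such that, for all sufficiently small $h>0$:

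1. $\mathcal I$ contains the initial state and is closed under the steps of $P[h]$;
2. every state in $\mathcal I$ is within $\varepsilon$ of a state in $\mathrm{Reach}(P^\varepsilon[h])$.

By transfer, both properties then hold for every positive infinitesimal $\mathtt{dt}$.

### 3.2 Matrix Products

**Definition 3.3.** A finite set $\mathcal M$ of real $n\times n$ matrices is *convergent* if $M_1M_2\cdots M_k$ converges as $k\to\infty$ for every sequence $(M_i)$ in $\mathcal M$. This is the RCP property of [4]. A matrix $A$ is *paracontracting* for a norm $\|\cdot\|$ if $Ax\ne x$ implies $\|Ax\|<\|x\|$.

Besides quantifier elimination over the reals, we use two published results.

**Theorem 3.4 (Vladimirov, Elsner and Beyn [23]).** For a finite set of matrices, all left products $A_k\cdots A_2A_1$ converge if and only if the matrices are paracontracting for a common norm.

Thus $\mathcal M$ is convergent exactly when its transposes are paracontracting for a common norm.

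**Theorem 3.5 (Schur [21]).** A finitely generated group of complex matrices in which every element has finite order is finite.

## 4 Complete Abstract Interpretation with Infinitesimals

We first describe the class of programs. We then introduce the polytope that absorbs rounding errors and build the abstract domain from it.

### 4.1 Convergent Programs

**Definition 4.1.** A hybrid program is *convergent* if there is a convergent finite set $\mathcal M$ of rational matrices such that
$$f(x)-f(y)\in\operatorname{conv}\{M(x-y):M\in\mathcal M\},\tag{1}$$
$$v(x)-v(y)\in\operatorname{cone}\{(M-\mathrm{Id})(x-y):M\in\mathcal M\}\tag{2}$$
for all its jump maps $f$, all its vector fields $v$, and all $x,y\in\mathbb R^n$.

The definition places no condition on the guards. The following ingredients can be combined freely.

**Proposition 4.2.** A hybrid program is convergent if it meets both conditions below. All coefficients are rational.

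- Each jump map is continuous and piecewise affine, with linear parts that are paracontracting for the Euclidean norm.
- Each vector field is a sum of fields of these kinds:
  - (a) a continuous piecewise affine field, each of whose linear parts $J$ satisfies $\|\mathrm{Id}+\kappa J\|_2\le1$ for some $\kappa>0$;
  - (b) $-\varphi(a\cdot x)\,a$, where $\varphi$ is nondecreasing and piecewise polynomial, possibly discontinuous;
  - (c) $-a_j$, where $j$ is the least index that maximizes $a_j\cdot x+b_j$ in a given finite list.

The jumps include translations, resets to constants, and orthogonal projections onto polyhedra. Kind (a) includes constant slopes and Newtonian cooling, so it covers the dynamics of both benchmarks in [13]. Kind (b) covers nonlinear pipes, diodes and dry friction. Kind (c) covers policies such as serving the longest queue.

### 4.2 Templates

**Definition 4.3 (template).** A *template* for $\mathcal M$ is a finite spanning set $\mathcal V=-\mathcal V\subseteq\mathbb Q^n$, together with a rational $\gamma\in(0,1)$, such that for all $\nu\in\mathcal V$ and $M\in\mathcal M$,
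$$M^{\mathsf T}\nu=\nu\qquad\text{or}\qquad M^{\mathsf T}\nu\in(1-\gamma)\operatorname{conv}\mathcal V.$$
It defines the norm $\|x\|_{\mathcal V}=\max_{\nu\in\mathcal V}\nu\cdot x$.

In the next lemma, $d$ is the offset of the true state from the reference point, and $e$ is the rounding error.

**Lemma 4.4 (absorption).** Let $(\mathcal V,\gamma)$ be a template for $\mathcal M$. Let $\rho>0$ and $\delta=\gamma\rho/3$, and suppose $\|d\|_{\mathcal V}\le\rho$ and $\|e\|_{\mathcal V}\le\delta$. Put $S=\{(M-\mathrm{Id})(d+e):M\in\mathcal M\}$. Then $\|d+s\|_{\mathcal V}\le\rho$ in each of these cases:

- (a) $s\in\operatorname{conv}S$;
- (b) $s\in\operatorname{cone}S$ and $\|s\|_{\mathcal V}\le\delta$.

Convergence is exactly the hypothesis under which such errors stay bounded.

**Proposition 4.5.** For a finite set $\mathcal M$ of rational matrices, the following are equivalent.

1. $\mathcal M$ is convergent.
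2. $\mathcal M$ has a template.
3. The sequences $d_0=0$, $d_{k+1}=d_k+(M_k-\mathrm{Id})(d_k+e_k)$, with $M_k\in\mathcal M$ and $|e_k|\le1$, are uniformly bounded.

### 4.3 The Abstract Domain and Its Completeness

Let $P$ be convergent, with guards in $[-L,L]^n$ and a template $(\mathcal V,\gamma)$. Let $\varepsilon\in(0,1]$ be rational, and put $X=[-L-1,L+1]^n$. We make the following choices in order.

1. Choose a rational $\rho>0$ such that $B=\{d:\|d\|_{\mathcal V}\le\rho\}$ satisfies $2B\subseteq[-\varepsilon/2,\varepsilon/2]^n$. Put $\delta=\gamma\rho/3$.
2. Let $\lfloor x\rfloor$ round each coordinate down to a multiple of $1/K$. Choose the integer $K$ so that $\|x-\lfloor x\rfloor\|_{\mathcal V}\le\delta/2$ for all $x$.
3. Let $U$ be the finite set of vectors $v(y)$, where $v$ is a vector field of $P$ and $y\in X\cap K^{-1}\mathbb Z^n$. Choose $\eta=1/H$, with $H$ a positive integer, so that $\eta\sum_{u\in U}\|u\|_{\mathcal V}\le\delta/2$.
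4. Define the *cell*
$$T=B+\Big\{\sum_{u\in U}t_u\,u\ :\ 0\le t_u\le\eta\Big\}.$$

The cell is a rational polytope with $0\in T\subseteq2B$, so its diameter is at most $\varepsilon$. The coefficient $t_u$ stores time spent at velocity $u$ that has not yet been passed on to the lattice point.

**Definition 4.6 (abstract semantics).** An abstract state $(q,\lambda)\in Q\times\mathbb Q^n$ stands for $\{q\}\times(\lambda+T)$. A rule with source mode $q$ is *enabled* there if $G[h]$ meets $\lambda+T$ for all sufficiently small $h>0$. With $y=\lfloor\lambda\rfloor$, the successor is
$$(q,\ \lambda+\eta\,v(y))\quad\text{for a flow},\qquad (q',\ \lambda+f(y)-y)\quad\text{for a jump}.$$
Let $\mathcal A$ be the set of abstract states reachable from $(q_0,x_0)$.

**Theorem 4.7 (completeness).** Let $P$ be a bounded convergent hybrid program and let $\varepsilon\in(0,1]$ be rational. Then $\mathcal A$ is finite, and
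$$\mathcal I=\bigcup_{(q,\lambda)\in\mathcal A}\{q\}\times(\lambda+T)$$
is an $\varepsilon$-tight invariant of $P$. It is computable from $P$ and $\varepsilon$. For fixed $P$, the parameters can be chosen so that $|\mathcal A|$ is bounded by a polynomial in $1/\varepsilon$.

The computation of $\mathcal A$ is a plain fixed-point iteration. It uses no widening, and its length does not depend on $\mathtt{dt}$.

**Corollary 4.8 (robust safety).** There is an algorithm that takes a bounded convergent $P$, a rational $\varepsilon\in(0,1]$, and a semialgebraic set $\mathit{Bad}$ defined over $\mathbb Q$. It either returns an inductive finite union of polytopes disjoint from $\mathit{Bad}$, or correctly reports that $P^\varepsilon$ reaches a state within $\varepsilon$ of $\mathit{Bad}$.

Suppose that, for some real $\varepsilon>0$, the program $P^\varepsilon$ reaches no such state. Then running the algorithm with $\varepsilon=1,\frac12,\frac13,\dots$ finds a proof of safety.

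A program is *unguarded* if all its guards are true. Conditionals inside $v$ and $f$ are still allowed, and they are never relaxed.

**Corollary 4.9 (exact reachable sets).** Let $P$ be unguarded and convergent, and suppose that $\mathrm{Reach}(P)$ lies in a box with real bounds. Then the standard part of $\mathrm{Reach}(P)$ is the same for all positive infinitesimals $\mathtt{dt}$. One can compute inductive finite unions of polytopes that approximate it to any given Hausdorff distance. If all $v$ and $f$ are affine, a single convex polytope per mode gives an inductive invariant that approximates the convex hull of that mode's reachable set.

Suppose now that the guards do not mention $\mathtt{dt}$ and the vector fields are locally Lipschitz. Let $\mathcal H(P)$ be the hybrid automaton with the jumps of $P$, in which a flow rule lets the state follow $\dot x=v(x)$ for any finite time during which it stays in $G$.

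**Corollary 4.10 (differential equations).** Let such a program $P$ be bounded and convergent. The invariant that Thm. 4.7 gives for $P^\varepsilon$ and $\varepsilon$ is inductive for $\mathcal H(P)$. Each of its states is within $\varepsilon$ of a reachable state of $\mathcal H(P^{2\varepsilon})$.

## 5 Ellipsoids versus Polyhedra

Jumps that swap or reflect variables are not convergent. For affine dynamics that preserve an ellipsoid, we can include such jumps and say exactly where completeness ends. Ellipsoids are nondegenerate and centered at the origin.

**Definition 5.1.** A hybrid program is *ellipsoidal* if its maps are affine, $f(x)=Mx+b$ and $v(x)=Jx+c$, and one ellipsoid is mapped into itself by every $M$ and by every $\mathrm{Id}+hJ$ with $h>0$ sufficiently small. A matrix *contains an irrational rotation* if it has an eigenvalue of modulus one that is not a root of unity.

**Theorem 5.2 (dichotomy).** Let $\mathcal M$ be a finite set of rational matrices that map a common ellipsoid into itself. The following are equivalent.

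1. No product of matrices in $\mathcal M$ contains an irrational rotation.
2. Every bounded ellipsoidal program whose jumps have linear parts in $\mathcal M$ has an $\varepsilon$-tight invariant for every $\varepsilon>0$.
3. Some polytope with $0$ in its interior is mapped into itself by every matrix in $\mathcal M$.

For such $\mathcal M$ these conditions are decidable. When they hold, the invariants in (2) are computable.

In particular, when condition (1) holds, no sound abstract domain proves a robust safety property of these programs, in the sense of Cor. 4.8, that finite unions of polytopes cannot prove.

## 6 Conclusions and Future Work

For bounded convergent programs, finite unions of polytopes prove every safety property that holds with a margin under some sensor error. The dynamics stays exact and the time horizon is unbounded. For bounded ellipsoidal programs, the same holds unless the jumps generate an irrational rotation.

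The results have limits. They do not cover undamped oscillators or double integrators. Outside guards, $\mathtt{dt}$ may occur only in flow rules. The analysis differs from the widening iteration of [13], and we have not implemented it. Its polynomial bound has an exponent that grows with the dimension. Adaptive grids and an efficient construction of templates are the natural next steps.

## A Appendix: Construction of the Polytopes

One induction on dimension supplies the polytopes for both main theorems. The induction requires matrices that are constrained by a graph.

**Definition A.1.** A *system* $\mathcal S$ of dimension $n$ is a finite directed multigraph with an $n$-dimensional real vector space $W_i$ at each node $i$ and a linear map $A_a:W_i\to W_j$ on each edge $a:i\to j$. Its *states* are the pairs $(i,x)$ with $x\in W_i$. Its *steps* are $(i,x)\to(j,A_ax)$.

The system is *tame* if the $W_i$ have norms such that every $A_a$ has norm at most $1$, and each state reaches only finitely many states by norm-preserving steps.

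For a finite set $\mathcal V$ of states, put $\mathcal V_i=\{x:(i,x)\in\mathcal V\}$ and $\operatorname{int}\mathcal V=\bigcup_i\{i\}\times\operatorname{int}\operatorname{conv}\mathcal V_i$. The set $\mathcal V$ is a *frame* if:

- $(i,0)\in\operatorname{int}\mathcal V$ for every node $i$; and
- every step from a state of $\mathcal V$ ends in $\operatorname{int}\mathcal V$ or lies on a cycle of steps within $\mathcal V$.

Let $C$ be a nonempty finite set of nonzero states that is strongly connected by steps within $C$. A single state qualifies. The system $\mathcal S^C$ has node set $C$ and the space $W_i$ at node $(i,x)$. It has one edge, with map $A_a$, for each step within $C$ along an edge $a$. The *derived system* $\mathcal S_C$ has the same graph, the space $W_i/\mathbb Rx$ at node $(i,x)$, and the induced maps. Its dimension is $n-1$.

**Lemma A.2.** Let $\mathcal K$ be a class of tame systems that is closed under taking derived systems. Then every system in $\mathcal K$ has a frame.

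*Proof.* We use induction on $n$. For $n=0$, the set of all states is a frame. Let $\mathcal S\in\mathcal K$ have dimension $n\ge1$, and fix norms that make it tame.

*Step 1: every $\mathcal S^C$ has a frame.* By induction, $\mathcal S_C$ has a frame $\overline{\mathcal W}$.

Let $A$ be the product along a closed path at a node $(i,x)$ of $\mathcal S^C$, so that $Ax=x$. If $A$ fixes a class $w+\mathbb Rx$, then $Aw=w+tx$ for some $t$, and $A^kw=w+ktx$. Since $\|A\|\le1$, we get $t=0$. So $A$ fixes $w$.

Split $\overline{\mathcal W}$ into strongly connected components with respect to steps within $\overline{\mathcal W}$. In each component, choose a representative vector for one base state. Transport it to the other states of the component along paths in the component.

The result does not depend on the path. Two transported vectors at a node $(j,x')$ differ by a multiple of $x'$. By the previous paragraph, a return path sends both to the base representative. That path also sends $x'$ to $x\ne0$, so the multiple is zero. Hence cycles within $\overline{\mathcal W}$ lift to cycles of representatives.

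Let $\mathcal W$ consist of the representatives and, at each node $c=(i,x)$, the two vectors $\pm Rx$, where $R>0$. Steps from these added vectors lie on cycles, because $C$ is strongly connected. As $R\to\infty$, the set $\operatorname{int}\operatorname{conv}\mathcal W_c$ increases to the whole preimage in $W_i$ of $\operatorname{int}\operatorname{conv}\overline{\mathcal W}_c$. These preimages contain $0$ and the ends of the finitely many remaining steps. So $\mathcal W$ is a frame for large $R$.

*Step 2: a covering argument.* Call a finite set $\mathcal V$ of states of $\mathcal S$ a *partial frame* if every step from $\mathcal V$ lies on a cycle within $\mathcal V$, ends in $\operatorname{int}\mathcal V$, or ends in a state of norm less than $1$. Finite unions of partial frames are partial frames.

Call a state *covered* if it has norm less than $1$ or lies in $\operatorname{int}\mathcal V$ for some partial frame $\mathcal V$. The covered states form an open set. We claim that every state is covered.

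Otherwise there is an uncovered state of least norm $r\ge1$. Every uncovered state reachable from it also has norm $r$, so by tameness there are finitely many. Let $C$ be a terminal strongly connected component of the graph of steps between these states. Every step from $C$ then stays in $C$ or ends in a covered state.

Choose a partial frame $\mathcal V$ such that the ends of all steps leaving $C$ lie in the open set $O=\operatorname{int}\mathcal V\cup\{\text{states of norm}<1\}$. Take a frame $\mathcal W$ of $\mathcal S^C$ from Step 1. For $\theta>0$ put
$$\mathcal V'=\mathcal V\cup\{(i,\ x+\theta w):c=(i,x)\in C,\ w\in\mathcal W_c\}.$$
Consider a step from $(i,x+\theta w)$ along an edge $a$.

- If $a$ takes $c$ out of $C$, the step ends in $O$ when $\theta$ is small.
- If $a$ takes $c$ to $(j,x')\in C$, the step ends in $(j,x'+\theta A_aw)$. Since $\mathcal W$ is a frame, it ends in $\operatorname{int}\mathcal V'$ or lies on a cycle within $\mathcal V'$.

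So $\mathcal V'$ is a partial frame for small $\theta$. Since $0$ is interior to each $\operatorname{conv}\mathcal W_c$, we have $C\subseteq\operatorname{int}\mathcal V'$. This contradiction proves the claim.

By compactness, one partial frame $\mathcal V$ has all states of norm $1$ in $\operatorname{int}\mathcal V$. By convexity, $\operatorname{int}\mathcal V$ then contains all states of norm at most $1$. Hence $\mathcal V$ is a frame. ∎

Call a system *rotation-free Euclidean* if its spaces have inner products for which every $A_a$ has norm at most $1$, and no product along a closed path contains an irrational rotation.

**Lemma A.3.** Every rotation-free Euclidean system is tame.

*Proof.* For a path $w$ from $i$ to $j$ with product $A_w$, let
$$E_w=\{x:\|A_wx\|=\|x\|\}=\ker(\mathrm{Id}-A_w^*A_w).$$
The *type* of $w$ is $(i,j,A_w|_{E_w})$, and its *rank* is $\dim E_w$. It suffices to show that there are finitely many types.

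If $w$ is $u$ followed by $u'$, then $E_w=\{x\in E_u:A_ux\in E_{u'}\}$. So the types of $u$ and $u'$ determine the type of $w$, and the rank of $w$ is at most the rank of either factor.

We use downward induction on the rank $r$. Call a path *high* if it is empty or has rank greater than $r$. By induction, high paths have finitely many types.

From a path of rank $r$, repeatedly cut off the shortest nonempty prefix of rank $r$. This writes the path as $u_1\cdots u_kt$, where $t$ is high and each block $u_l$ has rank $r$ and consists of a high path followed by one edge. The blocks therefore have finitely many types. Since the whole path has rank $r$, the map $A_{u_l}$ sends $E_{u_l}$ onto $E_{u_{l+1}}$ for $l<k$.

So the type of $u_1\cdots u_k$ is the composite along a walk in a fixed finite graph. The vertices of this graph are pairs of a node and an $r$-dimensional subspace. Its edges are the block types, viewed as isometries.

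A closed walk gives an isometry whose eigenvalues are eigenvalues of a closed-path product. They have modulus one, so they are roots of unity, and the isometry has finite order. Hence the closed walks at a vertex give a group.

This group is finitely generated. Indeed, fix a walk from the base vertex to each vertex $b$ of its strongly connected component, with composite $p_b$. The elements $p_{b'}^{-1}gp_b$, for the edges $g:b\to b'$ of the component, generate the group. They belong to it because $p_{b'}^{-1}=(sp_{b'})^{-1}s$ for the composite $s$ of any return walk from $b'$. By Thm. 3.5, the group is finite.

Walks between two given vertices of one component thus give finitely many composites. A walk never returns to a component that it has left, so all walks together give finitely many. ∎

**Lemma A.4.** Let $\Sigma$ be a finite set of rational matrices, viewed as a system with one node. Suppose that all left products of $\Sigma$ converge, or that the system is rotation-free Euclidean. Then it has a frame $\mathcal V=-\mathcal V\subseteq\mathbb Q^n$.

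*Proof.* We apply Lem. A.2 to two classes.

One-node systems with convergent left products are tame by Thm. 3.4, since a norm-preserving step fixes its state. For the same reason, every strongly connected set $C$ is a single state. The derived system then has one node, and its left products converge.

Rotation-free Euclidean systems are tame by Lem. A.3. Their derived systems are of the same kind. Quotient norms are Euclidean, induced maps have norm at most $1$, and passing to a quotient creates no new eigenvalues.

So $\Sigma$ has a real frame $\mathcal V$. Adding the negatives of its elements makes it symmetric.

Now take unknown vectors $\xi_\nu$ for $\nu\in\mathcal V$. Impose $\xi_{-\nu}=-\xi_\nu$, and impose $A\xi_\nu=\xi_{A\nu}$ for each step on a cycle within $\mathcal V$. These are homogeneous linear equations over $\mathbb Q$, so rational solutions are dense among the real ones. Take a rational solution close to $\xi_\nu=\nu$. It keeps the cycles. It also keeps $0$ and the ends of the other steps in the interior, because these are open conditions. ∎

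## B Appendix: Omitted Proofs

### B.1 Proof of Prop. 4.2

Let $M$ be paracontracting for the Euclidean norm, and suppose $\|M^{\mathsf T}y\|_2=\|y\|_2$. Then $MM^{\mathsf T}y=y$. So $M$ preserves the norm of $M^{\mathsf T}y$ and hence fixes it, which gives $M^{\mathsf T}y=y$. Thus $M^{\mathsf T}$ is paracontracting too. By Thm. 3.4, every finite set of such matrices is convergent. Condition (2) is preserved by sums, so we may treat each ingredient separately.

For a continuous piecewise affine map, split the segment from $y$ to $x$ at the boundaries of the pieces. The increment is then a convex combination of the linear parts applied to $x-y$. This gives (1).

For kind (a), the same splitting gives (2) with $M=\mathrm{Id}+\kappa'J$ and rational $\kappa'\in(0,\kappa)$. This matrix is a proper convex combination of $\mathrm{Id}$ and a contraction. It is paracontracting because the Euclidean norm is strictly convex.

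For $a\ne0$, let $M_a=\mathrm{Id}-aa^{\mathsf T}/(a\cdot a)$, an orthogonal projection. In kind (b), $\varphi(a\cdot x)-\varphi(a\cdot y)$ is a nonnegative multiple of $a\cdot(x-y)$. So (2) holds with $M_a$.

In kind (c), suppose that $x$ selects $i$ and $y$ selects $j\ne i$. Put $a=a_i-a_j$. Then $a\cdot x\ge b_j-b_i\ge a\cdot y$, and the rule for ties makes one inequality strict. So $v(x)-v(y)=-a$ is a positive multiple of $(M_a-\mathrm{Id})(x-y)$. ∎

### B.2 Proof of Lem. 4.4

Fix $\nu\in\mathcal V$ and $M\in\mathcal M$, and put $s_M=(M-\mathrm{Id})(d+e)$. If $M^{\mathsf T}\nu=\nu$, then $\nu\cdot s_M=0$. Otherwise
$$\nu\cdot(d+s_M)=\nu\cdot M(d+e)-\nu\cdot e\le(1-\gamma)(\rho+\delta)+\delta\le\rho-\delta.\tag{3}$$
In both cases $\nu\cdot(d+s_M)\le\rho$. Part (a) follows by convexity.

For (b), if $\nu\cdot d\le\rho-\delta$, then $\nu\cdot(d+s)\le\rho$ because $\|s\|_{\mathcal V}\le\delta$. If $\nu\cdot d>\rho-\delta$, the two cases above give $\nu\cdot s_M\le0$ for every $M$. Hence $\nu\cdot(d+s)\le\nu\cdot d\le\rho$. ∎

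### B.3 Proof of Prop. 4.5

(1)⇒(2). Apply Lem. A.4 to the transposes of the matrices in $\mathcal M$. By Thm. 3.4, a step on a cycle fixes its state. The finitely many other steps end in $\operatorname{int}\operatorname{conv}\mathcal V$, and hence in $(1-\gamma)\operatorname{conv}\mathcal V$ for a small rational $\gamma>0$.

(2)⇒(3). Apply Lem. 4.4(a) inductively, with $\rho$ so large that $|e|\le1$ implies $\|e\|_{\mathcal V}\le\delta$.

(3)⇒(1). Let $N_1,N_2,\dots\in\mathcal M$, and put $F_0=\mathrm{Id}$ and $F_i=N_1\cdots N_i$. Run the recurrence with $N_k,\dots,N_1$ in this order, using the error $e^{(i)}$ with $N_i$. The result is $\sum_{i=1}^k(F_i-F_{i-1})e^{(i)}$.

Fix a row index, and let $e^{(i)}$ be the sign vector of that row of $F_i-F_{i-1}$. Then the $\ell^1$-norms of these rows have a sum that is bounded independently of $k$. So $(F_i)$ converges. ∎

### B.4 Proof of Thm. 4.7

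*Finiteness.* If a rule is enabled at $(q,\lambda)$, then $\lambda+T$ meets $[-L,L]^n$. So $\lambda+T\subseteq X$, and $\lfloor\lambda\rfloor$ is one of the finitely many grid points of $X$. Only finitely many increments $\eta v(y)$ and $f(y)-y$ can therefore occur, and they are rational. All $\lambda$ in $\mathcal A$ thus lie in a bounded part of one translate of a lattice, so $\mathcal A$ is finite.

*Size.* For fixed $P$ we can take $\rho=\Theta(\varepsilon)$ and $K=O(1/\varepsilon)$. Then $|U|=O(K^n)$, and we can take $H=O(K^n/\varepsilon)$. Let $D\ge1$ bound the degrees of the polynomial pieces. The increments are bounded and have a common denominator of size $O(HK^D)$. Hence $|\mathcal A|=O((HK^D)^n)$.

*Computability.* The bound $L$, conditions (1) and (2), and the template condition can be checked by quantifier elimination. So $L$, $\mathcal M$, $\mathcal V$ and $\gamma$ can be found by enumeration, which terminates by Prop. 4.5. Whether a rule is enabled is also a sentence of real arithmetic.

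*Choice of the step.* For each $\lambda$ and $G$, the set of $h>0$ for which $G[h]$ meets $\lambda+T$ is semialgebraic. It therefore contains or avoids some interval $(0,h')$. Choose $h_0\in(0,\eta]$ such that, for all $h\in(0,h_0]$:

- a rule with source mode $q$ is enabled at $(q,\lambda)\in\mathcal A$ exactly when $G[h]$ meets $\lambda+T$;
- $h\,\|v(x)-v(y)\|_{\mathcal V}\le\delta$ for all vector fields $v$ and all $x,y\in X$.

Fix $h\in(0,h_0]$.

*One step.* Let a rule be enabled at $(q,\lambda)\in\mathcal A$, with successor point $\lambda'$. Take any $x\in\lambda+T$ and write
$$x=\lambda+z+d,\qquad z=\sum_{u\in U}t_uu,\quad 0\le t_u\le\eta,\quad d\in B.$$
Put $y=\lfloor\lambda\rfloor$ and $e=\lambda-y+z$. Then $\|e\|_{\mathcal V}\le\delta$ and $x-y=d+e$.

For a jump, (1) gives $f(x)=f(y)+\overline M(d+e)$ with $\overline M\in\operatorname{conv}\mathcal M$. Therefore
$$f(x)=\lambda'+z+\big(d+(\overline M-\mathrm{Id})(d+e)\big).$$
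By Lem. 4.4(a), this lies in $\lambda'+T$.

For a flow, put $u=v(y)\in U$ and $s=h(v(x)-v(y))$. Then
$$x+hv(x)=\lambda+(z+hu)+(d+s),$$
and $d+s\in B$ by (2) and Lem. 4.4(b). There are two cases.

- If $t_u+h\le\eta$, the new point lies in $\lambda+T$, with $t_u$ increased by $h$.
- Otherwise $0<t_u+h-\eta\le\eta$, and the new point lies in $\lambda+\eta u+T=\lambda'+T$.

*Inductiveness.* The initial state lies in $\mathcal I$ because $0\in T$. Suppose that $P[h]$ applies a rule at $(q,x)$, where $x\in\lambda+T$ and $(q,\lambda)\in\mathcal A$. Then $G[h]$ meets $\lambda+T$, so the rule is enabled at $(q,\lambda)$ and its successor is in $\mathcal A$. By the one-step analysis, the new state lies in $\mathcal I$.

*Tightness.* We show by induction along abstract paths that the cell of each state in $\mathcal A$ contains a state reachable in $P^\varepsilon[h]$. This holds initially.

Suppose it holds for $(q,\lambda)$, and a rule is enabled there. The set $\lambda+T$ meets $G[h]$ and has diameter at most $\varepsilon$. So $P^\varepsilon[h]$ may apply the rule at *every* point of $\lambda+T$.

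For a jump, one application reaches the successor cell. For a flow, apply the rule repeatedly. Each application either reaches $\lambda'+T$, or stays in $\lambda+T$ and increases $t_u$ by $h$. So $\lambda'+T$ is reached after a duration of at most $\eta+h$.

Since cells have diameter at most $\varepsilon$, condition 2 of Def. 3.2 follows. ∎

### B.5 Proofs of Cor. 4.8–4.10

*Cor. 4.8.* Compute $\mathcal I$ and test whether it meets $\mathit{Bad}$. If it does not, return it. If it does, tightness justifies the other answer. The last claim holds because $\mathrm{Reach}(P^\varepsilon)$ shrinks as $\varepsilon$ decreases. ∎

*Cor. 4.9.* Let $P_L$ be $P$ with all guards replaced by $[-L,L]^n$, and let $\mathcal I_L$ be an $\varepsilon$-tight invariant of $P_L$. We have $\mathrm{Reach}(P_L^\varepsilon)\subseteq\mathrm{Reach}(P)$, so the sets $\mathcal I_L$ are bounded independently of $L$.

Try $L=1,2,\dots$ until $\mathcal I_L\subseteq Q\times[-L,L]^n$. The added guards then hold everywhere on $\mathcal I_L$, so it is an $\varepsilon$-tight invariant of $P$. Since $P^\varepsilon=P$, it is within Hausdorff distance $\varepsilon$ of the standard part of $\mathrm{Reach}(P)$, for every infinitesimal. The standard part of a bounded internal set is compact, and $\varepsilon$ is arbitrary. So this set does not depend on $\mathtt{dt}$.

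Affine maps commute with convex hulls. In the affine case, the convex hulls of $\mathcal I_L$ in each mode therefore form an inductive invariant as well. ∎

*Cor. 4.10.* Closure under jumps is immediate. Consider a solution segment that starts in $\mathcal I$ and stays in $G$. Its Euler polygons converge to it uniformly, so for small $h$ they are runs of $P^\varepsilon[h]$. They end in the closed set $\mathcal I$, and hence so does the segment.

Conversely, fix an abstract path. For each small $h$, §B.4 gives a run of $P^{2\varepsilon}[h]$ that follows this path. Each flow phase lasts at most $\eta+h$, and all its steps start in one fixed compact cell contained in the relaxed guard.

Take a sequence $h\to0$ along which the durations of all phases converge. Jump maps are continuous by (1). Phase by phase, the runs therefore converge to a run of $\mathcal H(P^{2\varepsilon})$ that ends in the last cell of the path. ∎

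### B.6 Proof of Thm. 5.2

*An obstruction.* Let $w\in\mathbb C^n$ satisfy $w^{\mathsf T}A=\zeta w^{\mathsf T}$ with $|\zeta|=1$. Let $Y$ be a finite union of polytopes with $AY\subseteq Y$, on which $w^{\mathsf T}$ does not vanish identically. Then $w^{\mathsf T}Y$ is a finite union of polygons, possibly degenerate, in $\mathbb C$. Its points of largest modulus are nonzero vertices, so there are finitely many. Multiplication by $\zeta$ permutes them. Hence $\zeta$ is a root of unity.

*(3)⇒(1).* Apply the obstruction to the invariant polytope.

*(2)⇒(1).* Let $A=M_k\cdots M_1$ have a left eigenvector $w$ with an eigenvalue of modulus one. Choose a rational $x_0$ with $w^{\mathsf T}x_0\ne0$. Consider the program with $k$ modes that starts at $x_0$ and applies $M_1,\dots,M_k$ cyclically.

Its orbit lies in some box $[-L+1,L-1]^n$, and we take $[-L,L]^n$ as every guard. A $1$-tight invariant lies inside these guards. Its slice $Y$ in the initial mode therefore contains $x_0$ and satisfies $AY\subseteq Y$. The obstruction applies.

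*(1)⇒(3).* The transposes form a rotation-free Euclidean system for the dual inner product. Lem. A.4 gives a rational frame $\mathcal V$, and $\operatorname{conv}\mathcal V$ is invariant under the transposes. Its polar is a rational polytope as required.

*Decidability.* Search in parallel for a rational polytope as in (3) and for a product that contains an irrational rotation. Exactly one search succeeds.

*(1)⇒(2).* Let $P$ be as in (2). We reduce it to a convergent program of higher dimension.

Choose a small rational $\kappa>0$ such that each $N=\mathrm{Id}+\kappa J$ is a proper convex combination of $\mathrm{Id}$ and a contraction for the ellipsoid of $P$. Then $N$ is paracontracting for that norm, and $N^{\mathsf T}$ is paracontracting for the dual norm. Let $\mathcal M'$ consist of these matrices $N$ and the linear parts of the jumps.

No product from $\mathcal M'$ contains an irrational rotation. Indeed, take a complex eigenvector whose eigenvalue has modulus one. Every factor preserves the norm of the vector it receives. Each factor $N$ therefore fixes that vector and can be deleted. What remains is the identity or a product from $\mathcal M$.

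Lem. A.4 now gives a rational frame $\mathcal V$ for the transposes of $\mathcal M'$. Define $\iota:\mathbb R^n\to\mathbb R^{\mathcal V}$ by $(\iota x)_\nu=\nu\cdot x$. Scale $\mathcal V$ so that $|x|\le|\iota x|$.

For $M\in\mathcal M'$, call $\nu$ *exact* if the step $\nu\to M^{\mathsf T}\nu$ lies on a cycle within $\mathcal V$. Such a step preserves the dual Euclidean norm. The vectors whose norm is preserved by $M^{\mathsf T}$ form a subspace on which $M^{\mathsf T}$ is injective. So $\nu\mapsto M^{\mathsf T}\nu$ is injective on the exact elements, and it extends to a permutation $\pi_M$ of $\mathcal V$. The matrices $N^{\mathsf T}$ fix their exact elements, so we take $\pi_N$ to be the identity. Define the permutation matrix $\Pi_M$ by $(\Pi_My)_\nu=y_{\pi_M(\nu)}$.

There is a rational $\gamma\in(0,1)$ such that, whenever $\nu$ is not exact for $M$,
$$M^{\mathsf T}\nu=\sum_{\mu\in\mathcal V}\alpha_\mu\,\mu,\qquad\alpha_\mu\in\mathbb Q_{\ge0},\qquad\sum_\mu\alpha_\mu\le1-\gamma.$$
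Define the matrix $\widehat M$ row by row. Its row $\nu$ is row $\nu$ of $\Pi_M$ if $\nu$ is exact, and is $(\alpha_\mu)_\mu$ otherwise. Then $\iota M=\widehat M\iota$.

Call a matrix *plain* if each of its rows either equals the corresponding row of $\mathrm{Id}$ or has $\ell^1$-norm at most $1-\gamma$. The matrices $\widehat M\Pi_M^{-1}$ and $\widehat N$ are plain, and so are their conjugates by permutation matrices. The signed unit vectors form a template for any finite set of rational plain matrices. By Prop. 4.5, every such set is convergent.

Define a program $\widehat P$ whose modes are the pairs $(q,\Theta)$, with $\Theta$ a permutation matrix on $\mathbb R^{\mathcal V}$. The state $((q,\Theta),\Theta^{-1}\iota x)$ *represents* $(q,x)$. The initial state is $((q_0,\mathrm{Id}),\iota x_0)$. In mode $(q,\Theta)$, the rules of $P$ are translated as follows.

- A guard $G$ becomes $\Theta^{-1}\iota(G)$.
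- A vector field $Jx+c$ becomes $y\mapsto\kappa^{-1}(\Theta^{-1}\widehat N\Theta-\mathrm{Id})y+\Theta^{-1}\iota c$.
- A jump $Mx+b$ to mode $q'$ becomes the jump $y\mapsto\Theta'^{-1}(\widehat M\Theta y+\iota b)$ to mode $(q',\Theta')$, where $\Theta'=\Pi_M\Theta$.

The linear part of the last map is $\Theta'^{-1}(\widehat M\Pi_M^{-1})\Theta'$, which is plain. So $\widehat P$ is bounded and convergent. Thm. 4.7 gives it an $\varepsilon$-tight invariant $\widehat{\mathcal I}$, for any rational $\varepsilon\in(0,1]$.

Let $\mathcal I$ be the set of states of $P$ that have a representative in $\widehat{\mathcal I}$. Since $\iota$ is injective and rational, $\mathcal I$ is a finite union of rational polytopes. It contains the initial state. Every step of $P[h]$ lifts to a step of $\widehat P[h]$ from any representative, so $\mathcal I$ is inductive.

Every run of $\widehat P^\varepsilon[h]$ from its initial state consists of representatives. Since $|x|\le|\iota x|$, it represents a run of $P^\varepsilon[h]$. For the same reason, states whose representatives are within $\varepsilon$ are themselves within $\varepsilon$. Hence $\mathcal I$ is $\varepsilon$-tight.

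Finally, the reduction uses only finitely many rational data: $\kappa$, $\gamma$, $\iota$, $\Pi_M$ and $\widehat M$. The identities and inequalities required of them are decidable, so they can be found by enumeration. Hence $\mathcal I$ is computable. ∎
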